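# How Much Trust Is Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Voorneveld and Laud's modal logic for distributed trust, agents can trust each other to any finite order. We ask which order is needed to prove a given guarantee, and whether any order will do. We consider trust in atomic predicates between agents joined by a route, without the optional hierarchy of agents.

Suppose the guarantee avoids the public modality $\Box$ and has no $\bot$ inside messages. If some order suffices, then so does an order linear in the nesting depth of messages. With $\Box$, the question is undecidable on every forwarding network with at least two channels. This holds for a single trust statement and a fixed $\bot$-free specification, with only one received message as input. The least sufficient order can be made proportional to the input length plus the running time of any Turing machine, so it has no computable bound.

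## 1 Introduction

A relying party that fails to verify a key has a choice to make. It can reject the key, or it can extend its trust. It may accept an authority's word about users, then its word about other authorities, then its word about those who appoint authorities. Each step exposes the party to more mistakes by others. It would therefore like to know how far it has to go, and whether going further can help at all.

The logic of Voorneveld and Laud [10] makes these steps precise. For each $n$, it has a formula $\mathsf{trust}_n(a\leftarrow b)$ saying that $a$ accepts certain claims from $b$. These claims are built by $n$ rounds of forwarding a message or declaring it valid. Decidability is a design goal of the logic, since agents are held accountable for the consequences of what they say.

### 1.1 Choosing an Order

A decision procedure tells us whether a *given* order proves a guarantee. If the answer is no, we can try the next order. When may we stop?

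One might expect an early stopping point. The network is finite, its routes never revisit an agent, and specifications contain no variables ranging over messages. We confirm this expectation for a large class of guarantees without public rules. We then show that it fails as badly as possible once public rules are allowed. Trust in a declaration of validity lets an agent reason hypothetically inside a message. Together with public rules, this can copy a message of any length and append to it.

### 1.2 Related Work

Levels of trust and recommendation appear in Maurer's model of public key infrastructures [8]. Delegation Logic [6], SecPAL [2] and DKAL [4] permit unlimited delegation while keeping terminating query algorithms. The closest work is [10], which defines the orders studied here and treats decidability for a fixed set of assumptions. As far as we know, the existence of a sufficient order has not been studied. Mittal and Thakkar [9] compute the weakest trust assumptions a protocol needs, drawn from a finite set of candidates. Our candidates form an infinite chain.

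Undecidability is known in neighbouring settings. Halpern and Weissman [5] prove it for XrML, whose policies can quantify over grants. It holds for classical [1] and intuitionistic [7] grammar logics, where the computation is placed in the axiom schemes. Here the axioms are those of [10], and the specification is a finite set of propositional formulas. Closer in shape is the theorem of Wolter and Zakharyaschev [12] that unification is undecidable for K with the universal modality. There one searches through all substitutions, whereas we only raise the order of one prescribed assumption. The machines we simulate are Wang's lag systems [11].

### 1.3 Contributions and Paper Outline

Section 2 fixes the setting: atomic predicates, no hierarchy, and trust between agents joined by a route. Section 3 proves the linear bound for guarantees with no $\Box$ and no $\bot$ inside messages (Theorem 1). Section 4 shows how an agent's deductions can run a machine. Section 5 shows that no other use of trust shortens the run, which gives undecidability for networks with at least two channels (Theorem 2). Section 6 lists the cases left open. Two standard arguments are in the appendix.

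## 2 Orders of Trust

### 2.1 The Logic

We recall the definitions of [10]. Let $\mathbb A$ be a set of $g$ agents. Formulas are built from tokens, $\top,\bot,\wedge,\vee,\Rightarrow$, and the modalities $\mathcal B_a$ (belief), $\mathcal I_{a\leftarrow b}$ (a message from $b$ to $a$) and $\Box$ (public). The logic is intuitionistic. Every modality $\mathcal M$ satisfies axiom K and necessitation, and the further axioms are
$$\mathcal B_aA\Rightarrow\mathcal B_a\mathcal B_aA,\qquad \mathcal I_{a\leftarrow b}A\Rightarrow\mathcal B_a\mathcal I_{a\leftarrow b}A,\qquad \mathcal I_{a\leftarrow b}A\Rightarrow\mathcal I_{a\leftarrow b}\mathcal B_bA,$$
$$\Box A\Rightarrow\mathcal M\Box A,\qquad \Box A\Rightarrow A.$$
Thus a derivation can be carried out inside any list of modalities, and assumptions of the form $\Box A$ remain available there.

A *model* has a preorder $\le$ of worlds, an upward closed set for each token, and relations $R_{\mathcal M}$ with ${\le};R_{\mathcal M}\subseteq R_{\mathcal M};{\le}$. For each axiom $\mathcal MA\Rightarrow\mathcal N_1\cdots\mathcal N_jA$ we require $R_{\mathcal N_1};\dots;R_{\mathcal N_j}\subseteq R_{\mathcal M}$, which means reflexivity when $j=0$. Implication quantifies over $\le$, and $\mathcal M$ quantifies over $R_{\mathcal M}$. A model is *discrete* if $\le$ is equality.

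**Lemma 1.** *$\Gamma\vdash A$ if and only if $A$ holds at every world of every model at which $\Gamma$ holds.*

The proof is in the appendix.

### 2.2 Routes and Claims

A forwarding network $S$ is a set of non-repeating lists of agents, closed under taking non-empty segments. It also has a replacement property, which we will not need. A *channel* is a pair in $S$. A list $(a_0,\dots,a_m)\in S$ with $m\ge1$ gives the word of channels $(a_0,a_1)\cdots(a_{m-1},a_m)$, which we call a *route* for the pair $(a_0,a_m)$.

We write $\mathcal I_{(a,b)}=\mathcal I_{a\leftarrow b}$, and $\mathcal I_w=\mathcal I_{\gamma_1}\cdots\mathcal I_{\gamma_m}$ for a word $w=\gamma_1\cdots\gamma_m$. For a pair of agents $e$, forwarding and validity are defined by
$$\mathcal J_eA:=\bigwedge\{\mathcal I_\sigma A\mid\sigma\text{ a route for }e\},\qquad \mathcal V_eA:=\mathcal J_eA\Rightarrow A.$$
In [10], $\mathcal V_e$ is written $\widehat{\mathcal J_e}$. Fix a token $\mathsf P(a)$ for each agent $a$, such as a statement of key ownership. The *claims* of order $n$ are given by
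$$\mathbf C^0_a:=\{\mathsf P(a)\},\qquad \mathbf C^{n+1}_a:=\{\mathcal V_{ab}X,\ \mathcal J_{ab}X\mid b\in\mathbb A,\ X\in\mathbf C^n_b\},$$
and trust is given by
$$\mathsf{val}_n(a\leftarrow b):=\bigwedge\{\mathcal V_{ab}X\mid X\in\mathbf C^n_b\},\qquad \mathsf{trust}_n(a\leftarrow b):=\mathcal B_a\mathsf{val}_n(a\leftarrow b).$$
The pair $(b,b)$ has no route, so $\mathcal V_{bb}X$ is equivalent to $X$. Hence each order implies all lower orders.

**Definition 1.** Let $T$ be a set of pairs of agents, each of which has a route. The *order needed* for a formula $A$, written $\operatorname{ord}_T(A)$, is the least $n$ such that
$$\{\mathsf{trust}_n(a\leftarrow b)\mid(a,b)\in T\}\vdash A.$$
It is $\infty$ if there is no such $n$.

All other assumptions, including trust statements of fixed order shared by other agents, are treated as antecedents of $A$.

### 2.3 The Words of a Claim

We assign a set of *words* to each claim. A token has only the empty word $\varepsilon$. The words of $\mathcal V_eX$ are those of $X$. The words of $\mathcal J_eX$ are all $\sigma w$, where $\sigma$ is a route for $e$ and $w$ is a word of $X$.

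Every claim has the form $X=\mathcal V_{e_1}\cdots\mathcal V_{e_j}Y$, where $Y$ is a token or begins with some $\mathcal J_e$. Written out, it is
$$H_1\Rightarrow\dots\Rightarrow H_j\Rightarrow Y,\qquad H_i=\mathcal J_{e_i}\mathcal V_{e_{i+1}}\cdots\mathcal V_{e_j}Y.$$
We call $Y$ the *head* and the $H_i$ the *premises*. Each word of a premise is a route followed by a word of $X$.

Consider a discrete model in which all tokens $\mathsf P(a)$ are false at the same worlds, which we call *bad*. View $R_{\mathcal I_\gamma}$ as a set of edges labelled $\gamma$. A word *fails* from a world if it labels a path from that world to a bad one. A *thread* is a path whose worlds have no other outgoing edges, and whose last world is its only bad world.

**Lemma 2.** *In such a model, the following hold for every claim $X$.*

1. *If $X$ is false at $v$, then some word of $X$ fails from $v$.*
2. *$X$ is false at the start of a thread labelled $w$ if and only if $w$ is a word of $X$.*

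*Proof.* Part 1 is by induction. If $\mathcal V_eX$ is false, then so is $X$. If $\mathcal J_eX$ is false, then a route for $e$ leads to a world where $X$ is false.

For part 2, first note that no word of a claim is a proper suffix of another of its words. Indeed, if one is a suffix of the other, then one of their last routes is a suffix of the other. These routes start at the same agent and never revisit it, so they are equal. Cancel them and repeat.

Part 1 gives the "only if" direction. We prove the converse by induction, and the cases of tokens and $\mathcal J_eX$ are immediate. If $w$ is a word of $\mathcal V_eX$, then $X$ is false by induction. By the suffix property, $w$ is not a word of $\mathcal J_eX$, so $\mathcal J_eX$ is true by part 1. Hence $\mathcal V_eX$ is false. ∎

Given an agent $a$, a tree with channel-labelled edges and a valuation yields a discrete *tree model*. We let $R_{\mathcal B_a}$ be a single loop at the root, the other belief relations be empty, and $R_\Box$ be the reflexive descendant relation. All conditions on models hold. At the root, $\mathcal B_aA$ is true exactly when $A$ is.

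**Example 1.** Let $y=(a,b)$ be the only channel, let $T=\{y\}$ and $p=\mathsf P(b)$, and put $A_d:=\mathcal I_y^dp\Rightarrow\mathcal B_ap$ for $d\ge1$. The claim $(\mathcal V_{ba}\mathcal J_{ab})^jp$ is equivalent to $\mathcal I_y^jp$, so order $2(d-1)$ suffices.

For $n<d-1$, take a bad root with $y$-edges to threads labelled $y^0,\dots,y^n$. By Lemma 2, each claim of order $n$ that is false at the root is false at a successor. So the root satisfies $\mathsf{trust}_n(a\leftarrow b)$ and refutes $A_d$. Thus
$$d-1\le\operatorname{ord}_T(A_d)\le2(d-1).$$

## 3 Trust without Public Rules

Example 1 shows that the size of the network does not bound the order needed. We now show that linear growth is the worst case for a large class of guarantees.

A formula is *plain* if it contains no $\Box$, and no $\bot$ in the scope of an $\mathcal I$ modality. Disjunctions and nested implications are unrestricted, so threshold trust and shared trust statements are plain. The *depth* of a formula is the nesting depth of its $\mathcal I$ modalities.

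**Lemma 3.** *If $X\in\mathbf C^n_b$ is built using $m$ forwarding operators, then it is equivalent to a claim in $\mathbf C^{n'}_b$ with the same words, for some $n'<(m+1)(g^3+1)$.*

*Proof.* Let $Z=\mathcal V_{e_1}\cdots\mathcal V_{e_j}\mathcal V_eY$. We show that $\mathcal V_eZ$ is equivalent to $Z$. Clearly $Z$ implies $\mathcal V_eZ$. Conversely, $Z$ has the form $H_1\Rightarrow\dots\Rightarrow H_j\Rightarrow\mathcal J_eY\Rightarrow Y$. Assume $\mathcal V_eZ$ and all these antecedents. Since $\vdash Y\Rightarrow Z$, the antecedent $\mathcal J_eY$ gives $\mathcal J_eZ$. This gives $Z$, and hence $Y$.

The validity operators of $X$ form $m+1$ possibly empty blocks. Call an occurrence of $\mathcal V_e$ *redundant* if $\mathcal V_e$ occurs further inside the same block. By the above, deleting redundant occurrences preserves equivalence.

The indices of consecutive operators in a claim form a walk through $\mathbb A$. Among $g$ consecutive redundant operators, some non-empty segment is therefore a closed walk. Deleting that segment leaves a claim of $b$. After all such deletions, each block has at most $g^2$ non-redundant operators, each preceded by at most $g-1$ redundant ones. So at most $(m+1)g^3+m$ operators remain. ∎

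**Theorem 1.** *Let $T$ be a set of pairs with routes, and let $A$ be a plain formula of depth at most $d$. Then either $\operatorname{ord}_T(A)\le(g^3+1)d$ or $\operatorname{ord}_T(A)=\infty$.*

*Proof.* Suppose order $N=(g^3+1)d$ does not suffice. By Lemma 1, some model $W$ has a world $v_0$ that refutes $A$ and satisfies the trust statements of order $N$. We build a model that refutes $A$ and satisfies the trust statements of every order.

Its worlds are two copies $W\times\{0,1\}$, together with all words over the channels.

- The relations $\le$ and $R_{\mathcal B_a}$ are inherited within each copy.
- Each edge $v\,R_{\mathcal I_e}\,v'$ gives edges from both $(v,0)$ and $(v,1)$ to $(v',1)$.
- On words, $\le$ is equality and there are no belief edges. There is a $\gamma$-edge from $\gamma u$ to $u$.
- Each $(v,0)$ has a $\gamma$-edge to $u$, for every channel $\gamma$ and every word $u$ with $|u|\ge d$.

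Tokens keep their values in both copies. They are false at $\varepsilon$ and true at all other words, so each word $u$ starts a thread labelled $u$. We take $R_\Box$ to be universal. The conditions on models hold because all worlds $(v,0)$ have the same edges to words, and words have no belief successors.

A $\Box$-free formula has the same value at $(v,1)$ as at $v$. By induction on formulas, a formula without $\Box$ and $\bot$ of depth less than $|u|$ is true at the word $u$. A second induction then shows that a plain formula of depth at most $d$ has the same value at $(v,0)$ as at $v$. So $(v_0,0)$ refutes $A$.

Let $(a,b)\in T$ and $v_0R_{\mathcal B_a}v$, and let $X$ be a claim of $b$ of any order. It remains to show that $(v,0)$ satisfies $\mathcal V_{ab}X$. There are three cases.

*$X$ has no words.* Then it is built from an empty conjunction by forwarding and validity operators, so it is provable.

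*$X$ has a word $w$ with $|w|\ge d$.* By Lemma 2, $X$ is false at $w$. If $\gamma\sigma$ is a route for $(a,b)$, then every $(v',0)$ reaches $w$ along this route, by way of the word $\sigma w$. So $\mathcal J_{ab}X$ is false throughout copy $0$, and $\mathcal V_{ab}X$ is true there.

*$X$ has words, and all are shorter than $d$.* Then $X$ uses fewer than $d$ forwarding operators, so $v$ satisfies $\mathcal V_{ab}X$ by Lemma 3. Let $v'\ge v$, and suppose the premises of $\mathcal V_{ab}X$ hold at $(v',0)$. They are conjunctions of formulas $\mathcal I_\gamma Z$, so they also hold at $v'$. Hence the head $Y$ holds at $v'$.

If $Y$ is a token, then it holds at $(v',0)$. Otherwise $Y=\mathcal J_eY'$, and we consider a conjunct $\mathcal I_\gamma\mathcal I_\sigma Y'$. The formula $\mathcal I_\sigma Y'$ holds at all $\gamma$-successors of $(v',0)$ in copy $1$. If it were false at a word $u$ with $|u|\ge d$, then Lemma 2 would make $\gamma u$ a word of $X$, which is too long. So $Y$ holds at $(v',0)$. ∎

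**Corollary 1.** *For plain $A$, the value $\operatorname{ord}_T(A)\in\mathbb N\cup\{\infty\}$ is computable.*

*Proof.* Provability is decidable [10, Section 2.3]. Test each order up to the bound. ∎

## 4 Computing with Trust

From now on, $S$ has at least two channels, the pair $(a,b)$ has a route, $T=\{(a,b)\}$, and $p=\mathsf P(b)$.

### 4.1 Lag Systems

We use lag systems with an alphabet $K=\{1,\dots,\kappa\}$ and a total map $\delta:K^2\to K\cup K^3$. A step reads two letters $k,l$, deletes the first, and appends to the end:
$$k\,l\,c\ \longmapsto\ l\,c\,\delta(k,l).$$
A word $c_0$ of positive even length has an infinite run $c_0,c_1,\dots$. All lengths in the run are even, and they never decrease.

Our Turing machines are deterministic, have one tape, and do not start in a halting state.

**Lemma 4.** *For each Turing machine there are a lag system, a letter $h\in K$, and a computable map from inputs $x$ to words $c_0$ of positive even length not beginning with $h$, with the following properties.*

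- *If the machine does not halt on $x$, then no $c_i$ begins with $h$, and $|c_i|\to\infty$.*
- *If it halts after $t$ steps, then some $c_i$ begins with $h$. The first such word has length between $|x|+4t$ and $|x|+4t+4$.*

The proof is in the appendix.

### 4.2 Encoding Words as Messages

Choose a route $y$ for $(a,b)$, and choose a channel $z=(a',b')$ as follows. If $y$ has several channels, let $z$ be its last. Otherwise let $z$ be another channel, different from $(b,a)$ if possible. We call the case $z=(b,a)$ *exceptional*. It occurs precisely when $(a,b)$ and $(b,a)$ are the only channels.

A channel is *live* if it is $z$ or occurs in $y$. A word is live if all its channels are. A pair is *silent* if it has no live route.

**Lemma 5.** *Each pair has at most one live route. A live route beginning with $z$ is $z$ or $zy$. The pairs $(b,a')$ and $(b',a)$ are silent, and so is $(b,a)$ outside the exceptional case.*

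*Proof.* Suppose $y$ has several channels. Then the live channels form a simple directed path ending in $z$, with final agent $b'=b$. All the assertions follow.

Suppose $y$ is a single channel. The live routes are among $y,z,yz,zy$, and those that are routes have different pairs of endpoints. A live route with first agent $b$ begins with $z$, which forces $a'=b$. A live route with last agent $a$ ends with $z$, which forces $b'=a$. Since $(a,a)$ and $(b,b)$ have no routes, the last assertion follows. ∎

The words $y$ and $z$ begin with different channels. We may therefore treat them as two letters when testing whether words in $\{y,z\}^*$ are equal, or whether one is a prefix of another. For $c=k_1\cdots k_m\in K^*$, put
$$\overline c:=zy^{k_1}\cdots zy^{k_m}.$$

Let $F:=\Box p$. It implies every formula built from $p$ by the operators $\mathcal I$, $\mathcal J$ and $\mathcal V$. Take fresh tokens $r$ and $r_{kl}$ for $k,l\in K$. The specification $\Pi$ is given in Figure 1.

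| | Formula | Role |
|---|---|---|
| (1) | $\Box\mathcal I_\gamma F$ for each channel $\gamma$ that is not live | Unused channels |
| (2) | $\Box(p\wedge\mathcal I_{\overline{\delta(k,l)}}\,p\Rightarrow r_{kl})$ | Detect an extension |
| (3) | $\Box(\mathcal I_{\overline{ij}}\,r_{kl}\Rightarrow r_{kl})$ | Report it |
| (4) | $\mathcal I_y(\mathcal I_{\overline{kl}}\,r_{kl}\Rightarrow\mathcal I_{y^kzy^lz}F)$ | Approve it |
| (5) | $\mathcal B_a\mathcal I_zF$ | Discharge a hypothesis |
| (6) | $\Box(p\Rightarrow r)$ and $\Box(\mathcal I_{\overline i}\,r\Rightarrow r)$ | Report a message |
| (7) | $\mathcal B_a(\mathcal I_{y\overline h}\,r\Rightarrow p)$ | Accept the key |
| (8) | $\mathcal I_y(\mathcal I_yQ\wedge\mathcal I_zQ)$, where $Q:=\Box(\mathcal I_yF\vee\mathcal I_zF)$ | Exceptional case only |

*Figure 1: The specification $\Pi$. The letters $i,j,k,l$ range over $K$.*

No formula of $\Pi$ contains $\bot$. Formulas (1)–(7) are *Horn*: under a list of modalities, each has the form $A_1\wedge\dots\wedge A_j\Rightarrow A_0$ with $j\ge0$, where each $A_i$ is a token under a list of modalities. The guarantee we study is
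$$A(c_0):=\Big(\bigwedge\Pi\wedge\mathcal I_{y\overline{c_0}}\,p\Big)\Rightarrow\mathcal B_ap.$$

### 4.3 The Derivation

Let $\Delta_n$ consist of $\mathsf{val}_n(a\leftarrow b)$, the message $\mathcal I_{y\overline{c_0}}\,p$, and $\Pi$ with the initial $\mathcal B_a$ removed from (5) and (7). From $\mathsf{trust}_n(a\leftarrow b)$ and the antecedent of $A(c_0)$, the axioms give $\mathcal B_aZ$ for every $Z\in\Delta_n$. So order $n$ suffices if $\Delta_n\vdash p$.

In this subsection, the length of a word in $\{y,z\}^*$ is counted in the letters $y,z$.

**Lemma 6.** *Let $w=y^k\overline c$ with $k\ge1$ and $c$ non-empty, and let $n\ge2|w|+2$. Then*
$$\Delta_n\vdash\mathcal I_y(\mathcal I_{zw}p\Rightarrow\mathcal I_wp)\Rightarrow\mathcal I_{y\overline c}\,p.$$

*Proof.* Let $X$ be built from $p$ by $\mathcal I$, $\mathcal J$ and $\mathcal V$. Formula (1) proves $\mathcal I_\sigma X$ for each route $\sigma$ that is not live. So $\mathcal J_{ab}X$ is equivalent to $\mathcal I_yX$, and $\mathcal J_{a'b'}X$ is equivalent to $\mathcal I_zX$. For silent $e$, the formula $\mathcal V_eX$ is equivalent to $X$. Since (1) is public, these equivalences hold under all modalities.

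For $u\in\{y,zy\}^*$, define
$$D_\varepsilon:=p,\qquad D_{yu}:=\mathcal V_{ba}\mathcal J_{ab}D_u,\qquad D_{zyu}:=\mathcal V_{ba'}\mathcal J_{a'b'}\mathcal V_{b'a}\mathcal J_{ab}D_u,$$
$$E_{yu}:=\mathcal V_{ba'}\mathcal V_{a'b'}\mathcal V_{b'a}\mathcal J_{ab}D_u.$$
Then $D_u\in\mathbf C_b^{2|u|}$ and $E_w\in\mathbf C_b^{2|w|+2}$.

Outside the exceptional case, Lemma 5 makes $D_u$ equivalent to $\mathcal I_up$, and $E_w$ equivalent to $\mathcal I_{zw}p\Rightarrow\mathcal I_wp$. The hypothesis gives $\mathcal J_{ab}E_w$, so validity gives $E_w$. With $\mathcal I_zF$ we obtain $\mathcal I_wp$. Validity for $D_{y^{k-1}\overline c},\dots,D_{y\overline c}$ now removes $k-1$ initial letters $y$.

In the exceptional case, $D_{zyu}$ is equivalent to $\mathcal I_{zy}D_u$, and $D_{yu}$ is equivalent to $\mathcal I_{zy}D_u\Rightarrow\mathcal I_yD_u$. Either of $\mathcal I_yF$ and $\mathcal I_zF$ makes this implication equivalent to $\mathcal I_yD_u$. By induction, $Q\vdash D_u\Leftrightarrow\mathcal I_up$. Consequently $\mathcal I_yQ\wedge\mathcal I_zQ$ proves
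$$D_w\Leftrightarrow(\mathcal I_{zw}p\Rightarrow\mathcal I_wp)\qquad\text{and}\qquad D_{\overline c}\Leftrightarrow\mathcal I_{\overline c}\,p.$$
By (8), the hypothesis gives $\mathcal I_yD_w$. Validity and $\mathcal I_zF$ turn $\mathcal I_yD_{yu}$ into $\mathcal I_yD_u$. After $k$ such steps we have $\mathcal I_yD_{\overline c}$, and (8) gives $\mathcal I_{y\overline c}\,p$. ∎

**Lemma 7.** *If $c_m$ begins with $h$, then $\operatorname{ord}_T(A(c_0))\le2(\kappa+1)(|c_m|+1)$.*

*Proof.* Let $n$ be the stated bound. We derive $\mathcal I_{y\overline{c_i}}\,p$ from $\Delta_n$ by induction on $i\le m$. For $i=0$ this is an assumption.

Suppose it has been derived for some $i<m$, and let $c_i$ begin with $kl$. Put $w=y^k\overline{c_{i+1}}$. Then $w$ begins with $y^kzy^lz$, we have $2|w|+2\le n$, and
$$zw=\overline{c_i}\ \overline{\delta(k,l)}.$$
Reason inside $\mathcal I_y$, where $\mathcal I_{\overline{c_i}}\,p$ is available, and assume $\mathcal I_{zw}p$. By (2) we get $\mathcal I_{\overline{c_i}}\,r_{kl}$. Since $|c_i|$ is even, repeated use of (3) gives $\mathcal I_{\overline{kl}}\,r_{kl}$. Then (4) gives $\mathcal I_{y^kzy^lz}F$, and hence $\mathcal I_wp$. We have derived $\mathcal I_y(\mathcal I_{zw}p\Rightarrow\mathcal I_wp)$, so Lemma 6 completes the step.

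Finally, (6) turns $\mathcal I_{y\overline{c_m}}\,p$ into $\mathcal I_{y\overline h}\,r$, and (7) gives $p$. ∎

## 5 A Kripke Countermodel

The derivation uses few of the claims that $a$ trusts. We must show that the others, with validity operators nested in arbitrary positions, offer no shortcut.

**Lemma 8.** *If none of $c_0,\dots,c_m$ begins with $h$, then $\operatorname{ord}_T(A(c_0))\ge|c_{m+1}|$.*

*Proof.* Let $k_*$ be the first letter of $c_m$, and put
$$Z:=\{c_0,\dots,c_m\},\qquad G:=\{y^i\overline c\mid i\ge1,\ c\in Z\},\qquad w_*:=y^{k_*}\overline{c_{m+1}}.$$
Let $U$ be the set of words in $\{y,z\}^*$ that do not begin with $z$ and lie outside $G\cup\{w_*\}$.

*The model.* We build a tree model. Each path that we add has fresh interior worlds. All tokens are true except where stated. The root is bad.

(a) For each $w\in U$, add a path labelled $y$ from the root to a new world $s_w$. Add a path labelled $w$ from $s_w$ to a bad world. If $w=\varepsilon$, this means that $s_w$ is itself bad.

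(b) If $w\in U$ begins with $y^kzy^lz$ for some $k,l\in K$, add a world $[w,c]$ for each $c\in klK^*$. Add a path labelled $\overline{kl}$ from $s_w$ to $[w,kl]$, and a path labelled $\overline i$ from $[w,c]$ to $[w,ci]$ for each $i\in K$. The world $[w,c]$ is bad unless $c\in Z$ or $\overline c=zw$. The token $r_{kl}$ is false there when $|c|$ is even.

(c) Add a world $[c]$ for each $c\in hK^*$. Add a path labelled $y\overline h$ from the root to $[h]$, and a path labelled $\overline i$ from $[c]$ to $[ci]$ for each $i\in K$. Each $[c]$ is bad, and $r$ is false there.

Every word that fails from the root is $\varepsilon$, or $yw$ with $w\in U$, or $y\overline c$ with $c\notin Z$. None of these begins with $z$ or belongs to $G$. Hence:

$$\text{every word that fails from the root lies in }(U\cup\{w_*\})\setminus G.\tag{$*$}$$

In particular, the root satisfies $\mathcal I_{y\overline{c_0}}\,p$. It refutes $\mathcal B_ap$, since it is bad.

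*The specification holds.* All edges are live, and the root has no $z$-edge. This gives (1) and (5). Formulas (3) and (6) need checking only where their conclusions are false, and there they hold by construction. The world $[h]$ refutes the antecedent of (7). In the exceptional case, no world at distance at least two from the root has both a $y$-edge and a $z$-edge, which gives (8).

For (4), consider a world reached from the root along $y$. The conclusion $\mathcal I_{y^kzy^lz}F$ is vacuously true there unless the world is $s_w$ and $w$ begins with $y^kzy^lz$. In that case $[w,kl]$ refutes the antecedent.

For (2), consider a world $[w,c]$ where $r_{kl}$ is false, so that $c$ has even length and begins with $kl$. Suppose $p$ holds at both $[w,c]$ and $[w,c\,\delta(k,l)]$. The word $c\,\delta(k,l)$ has odd length, so it is not in $Z$. Thus $\overline{c\,\delta(k,l)}=zw$. Then $\overline c\ne zw$, so $c=c_i$ for some $i\le m$. It follows that
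$$w=y^k\overline{c_{i+1}}\in G\cup\{w_*\},$$
contrary to $w\in U$. So the antecedent of (2) is false at $[w,c]$.

*Trust holds.* Let $n<|c_{m+1}|$, and suppose $X\in\mathbf C^n_b$ is false at the root. We show that $\mathcal J_{ab}X$ is false there too.

By Lemma 2, some word $w$ of $X$ fails from the root. By Lemma 5, it is the only live word of $X$. It consists of at most $n$ routes, so it contains the channel $z$ at most $n$ times. The word $w_*$ contains $z$ at least $|c_{m+1}|$ times. Thus $w\ne w_*$, and $(*)$ gives $w\in U$. It is now enough to refute $X$ at $s_w$.

The head of $X$ is false at $s_w$. If it is a token, then $w=\varepsilon$ and $s_w$ is bad. Otherwise it is some $\mathcal J_eY$, and $w=\sigma w'$ for a route $\sigma$ for $e$ and a word $w'$ of $Y$. Following $\sigma$ along the path in (a) leads to a thread labelled $w'$, where $Y$ is false by Lemma 2.

Every premise of $X$ is true at $s_w$. Otherwise, by Lemma 2, a word $\sigma w$ would fail from $s_w$ for some live route $\sigma$. This word is longer than $w$, so it leads to a bad world $[w,c]$ from (b). Thus $\sigma w=\overline c$, and Lemma 5 leaves two possibilities.

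- If $\sigma=z$, then $\overline c=zw$, so $[w,c]$ is not bad.
- If $\sigma=zy$, then $\sigma w$ begins with $zy^{k+1}$, for $k$ as in (b). But $\overline c$ begins with $zy^kz$.

Both are contradictions. So $X$ is false at $s_w$.

The root therefore satisfies $\mathsf{trust}_n(a\leftarrow b)$ and refutes $A(c_0)$. By Lemma 1, order $n$ does not suffice. ∎

**Theorem 2.** *Let $S$ be a forwarding network with at least two channels, let $(a,b)$ have a route, and let $T=\{(a,b)\}$. For every Turing machine there are a finite $\bot$-free specification $\Pi$, a constant $C$, and a computable map from inputs $x$ to words of channels $\alpha(x)$, such that the guarantee*
$$A_x:=\Big(\bigwedge\Pi\wedge\mathcal I_{\alpha(x)}\mathsf P(b)\Big)\Rightarrow\mathcal B_a\mathsf P(b)$$
*has the following properties.*

- *If the machine does not halt on $x$, then $\operatorname{ord}_T(A_x)=\infty$.*
- *If it halts after $t$ steps, then $|x|+t\le\operatorname{ord}_T(A_x)\le C(|x|+t)$.*

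*The specification is Horn unless $(a,b)$ and $(b,a)$ are the only channels.*

*Proof.* Take the lag system of Lemma 4, the specification of Figure 1, and $\alpha(x)=y\overline{c_0}$. If the machine does not halt, then Lemma 8 applies for every $m$, and $|c_{m+1}|$ is unbounded.

If it halts, let $c_\tau$ be the first word that begins with $h$. Then $\tau\ge1$, and Lemmas 7 and 8 give
$$|c_\tau|\le\operatorname{ord}_T(A_x)\le2(\kappa+1)(|c_\tau|+1).$$
Since $t\ge1$, the bounds follow with $C=18(\kappa+1)$. ∎

**Corollary 2.** *For $S$ and $(a,b)$ as in Theorem 2, there is a fixed finite $\bot$-free specification $\Pi$ for which the set*
$$\{\alpha\mid\text{for some }n,\quad\Pi,\ \mathsf{trust}_n(a\leftarrow b),\ \mathcal I_\alpha\mathsf P(b)\vdash\mathcal B_a\mathsf P(b)\}$$
*is $\Sigma^0_1$-complete. No total computable function of $\alpha$ bounds the least such $n$ on this set.*

*Proof.* The set is computably enumerable, by searching through orders and proofs. Theorem 2 for a universal machine reduces the halting problem to it. A computable bound on $n$ would bound the running time of all halting computations. ∎

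The countermodel is discrete, so Theorem 2 and Corollary 2 also hold for the classical version of the logic.

## 6 Conclusions

### 6.1 Unlimited Trust

It is tempting to model a root authority by trusting it to all orders at once. A proof uses only finitely many assumptions, so $A$ follows from such trust exactly when $\operatorname{ord}_T(A)$ is finite. For plain guarantees, Theorem 1 lets a verifier replace unlimited trust by an explicit finite order. With public rules, Corollary 2 shows that an agent who grants unlimited trust cannot in general decide what it has committed itself to believe.

### 6.2 Remaining Cases

We have not settled networks with a single channel when $\Box$ is allowed, nor $\Box$-free guarantees with $\bot$ inside messages. Theorem 1 keeps the orders of communicated trust statements fixed, and we do not know whether a similar bound holds when these are raised too. Finally, the messages in Theorem 2 nest channels in sequences that are not routes, as the logic permits. Restricting the shape of messages may give further decidable cases.

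## References

[1] M. Baldoni, L. Giordano and A. Martelli. A tableau calculus for multimodal logics and some (un)decidability results. *TABLEAUX*, 1998.

[2] M. Y. Becker, C. Fournet and A. D. Gordon. Design and semantics of a decentralized authorization language. *CSF*, 2007.

[3] M. Božić and K. Došen. Models for normal intuitionistic modal logics. *Studia Logica* 43, 1984.

[4] Y. Gurevich and I. Neeman. DKAL: Distributed-knowledge authorization language. *CSF*, 2008.

[5] J. Y. Halpern and V. Weissman. A formal foundation for XrML. *Journal of the ACM* 55, 2008. arXiv:0808.1215.

[6] N. Li, B. N. Grosof and J. Feigenbaum. Delegation Logic: A logic-based approach to distributed authorization. *ACM TISSEC* 6, 2003.

[7] T. S. Lyon. Nested sequents for intuitionistic multi-modal logics: Modularity, cut-elimination, and undecidability. arXiv:2511.22174.

[8] U. Maurer. Modelling a public-key infrastructure. *ESORICS*, 1996.

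[9] B. Mittal and A. Thakkar. Trust a few: The weakest assumptions a protocol needs. arXiv:2610.09730.

[10] N. Voorneveld and P. Laud. Modal logic for distributed trust. arXiv preprint, March 2026.

[11] H. Wang. Tag systems and lag systems. *Mathematische Annalen* 152, 1963.

[12] F. Wolter and M. Zakharyaschev. Undecidability of the unification and admissibility problems for modal and description logics. *ACM TOCL* 9, 2008. arXiv:cs/0609052.

## Appendix: Additional Proofs

*Proof of Lemma 1.* Soundness is an induction on derivations, as in [10]. For completeness we use the standard canonical model [3]. Its worlds are the consistent prime theories, ordered by inclusion. Put $\Gamma R_{\mathcal M}\Delta$ when $\{B\mid\mathcal MB\in\Gamma\}\subseteq\Delta$. Then ${\le};R_{\mathcal M}\subseteq R_{\mathcal M}$, and each modal axiom gives the required inclusion of relations.

Truth coincides with membership, by induction on formulas. In the modal case, if $\mathcal MA\notin\Gamma$, then K and necessitation show that $\{B\mid\mathcal MB\in\Gamma\}\nvdash A$. This set extends to a prime theory omitting $A$. The other cases are as in intuitionistic propositional logic. Finally, any set of assumptions that does not prove $A$ extends to a prime theory omitting $A$. ∎

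*Proof of Lemma 4.* We use the standard simulation of a Turing machine by a one-way cellular automaton. Write a configuration as a word of cells, with the state recorded in the scanned cell and $\circ$ as the blank cell. Represent every cell carrying a halting state by the single letter $h$. A step of the machine applies a local rule $\varphi$ to each three adjacent cells, where $\varphi(\circ,\circ,\circ)=\circ$.

Let $K'$ consist of cells and pairs of cells, with $(\circ,\circ)$ identified with $\circ$. Define $f:K'\times K'\to K'$ by
$$f(i,j)=(i,j),\qquad f((i,j),(j,k))=\varphi(i,j,k)$$
for cells $i,j,k$, and arbitrarily elsewhere. The two clauses overlap only at $f(\circ,\circ)=\circ$, where they agree. Two applications of the map
$$\widehat f(u_1\cdots u_m):=f(\circ,u_1)\,f(u_1,u_2)\cdots f(u_m,\circ)$$
perform one step of the machine.

Let $K=K'\cup\{\#\}$. For $i,j\in K'$, put
$$\delta(\#,i)=\#\,{\circ}\,f(\circ,i),\qquad\delta(i,j)=f(i,j),\qquad\delta(i,\#)=f(i,\circ),\qquad\delta(\#,\#)=\#.$$
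For non-empty $u$ over $K'$, a *sweep* of $|u|+1$ steps turns $\#u$ into $\#\,{\circ}\,\widehat f(u)$. The length grows by two in the first step of a sweep and is unchanged in the others.

Let $c_0=\#u$, where $u$ is the initial configuration, padded with a blank if needed to make its length odd. Then $|x|+1\le|c_0|\le|x|+2$. If the machine never halts, then $h$ never appears and the lengths are unbounded. If it halts after $t$ steps, then $h$ is first written in sweep $2t$. It first reaches the front in sweep $2t+1$, when the length is $|c_0|+4t+2$. ∎
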